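# Nearly optimal sequential design for multivariate binary data under a normal prior

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $p$ quantiles are estimated from $p$ parallel binary experiments. The quantiles have a known normal prior, the responses are conditionally independent, and the response curves are known up to location. Each curve is a step function or has a log-concave density whose standardised log-curvature is bounded. We show that one Riccati recursion describes the best attainable error covariance, uniformly in the dimension, the prior covariance and the noise levels. A randomly jittered design attains step $k$ of the recursion in $7k$ runs. Conversely, the error covariance of any design with $n$ runs is at least half the value of the recursion at step $O(n+\log p)$, and the term $\log p$ is necessary. The jittered design therefore competes with every design under all quadratic losses at once. For stationary priors with a common noise level, we determine the optimal number of runs up to a constant factor.

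**KEYWORDS** Bayes risk; binary response; quantile estimation; Riccati recursion; sequential design

## 1. Introduction

Let $\theta_1,\ldots,\theta_p$ be quantiles of response curves $M_1,\ldots,M_p$. In run $n$, an experimenter chooses levels $\mathbf x_n=(x_{1n},\ldots,x_{pn})^\top$ and observes independent binary responses $y_{jn}$ with means $M_j(x_{jn})$. The classical way to search for $\boldsymbol\theta=(\theta_1,\ldots,\theta_p)^\top$ is

$$\mathbf x_{n+1}=\mathbf x_n-A_n(\mathbf y_n-\mathbf b_n).\tag{1}$$

For $p=1$, this is due to Robbins and Monro (1951), and Joseph (2004) chose the coefficients from a prior distribution. Xiong and Xu (2018) allowed a correlated prior, so that each experiment can borrow from the others. They derived the coefficients and a recursion for the error covariance from normal approximations, and found clear gains in bivariate simulations. Behind their work lies a more basic question: how small can the error covariance be after $n$ runs, and which design makes it that small?

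Much is known for a single parameter. Burnashev and Zigangirov (1974) and Karp and Kleinberg (2007) studied noisy bisection, and Kipnis and Duchi (2022) found the asymptotic efficiency of adaptive one-bit estimation. For vectors, Baraniuk et al. (2017) obtained exponentially small errors from adaptive thresholds along random measurement directions. Covariance recursions also appear in filtering with quantised innovations (Ribeiro et al., 2006; Jung et al., 2025). These rest on a normal approximation to a posterior that is not normal (Sukhavasi & Hassibi, 2009).

The standard lower bound is the van Trees inequality (Gill & Levit, 1995). It accounts for response noise but ignores the cost of finding the informative levels, so it becomes vacuous when the curves are steep relative to the prior. We know of no earlier matching bounds for an arbitrary prior covariance and arbitrary noise levels.

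In this paper, we give such bounds for normal priors and curves of known, regular shape. Uniformity in $p$ is essential, because correlation can reduce the number of runs by a factor of order $p$ with noisy responses, and of order $\log p$ with noiseless ones. The main result is the lower bound, which covers every adaptive design.

Section 2 introduces the recursion and the design and states the results. Section 3 evaluates the optimal number of runs in examples. The proofs are in the Appendices.

## 2. Main results

Let $\boldsymbol\theta\sim N(\boldsymbol\mu,\Sigma)$ with $\Sigma=(\sigma_{jk})$ positive definite, and let

$$y_{jn}=1\{T_{jn}\le x_{jn}\},\qquad T_{jn}=\theta_j+s_j\xi_{jn}.\tag{2}$$

The $\xi_{jn}$ are independent of each other and of $\boldsymbol\theta$. Each $\xi_{jn}$ has variance one and a positive, twice continuously differentiable density $f_j$ such that, for some $\kappa\ge1$,

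$$0\le-(\log f_j)''\le\kappa .\tag{3}$$

The prior, the $f_j$ and the scales $s_j\ge0$ are known. These assumptions hold throughout.

Probit curves have $\kappa=1$ and logistic curves have $\kappa=\pi^2/6$. The case $s_j=0$ gives noiseless comparisons. If $s_j>0$, then $\theta_j$ is the $\alpha_j$-quantile of $M_j$, where $\alpha_j=\mathrm P(\xi_{jn}\le0)$. Because the shapes are known, the $\alpha_j$ do not enter the results.

A *design* chooses $\mathbf x_n$ from the earlier responses and independent randomisation. Let $\mathcal F_n$ be generated by the levels and responses of the first $n$ runs, and put

$$R_n=(R_{jk,n})=\mathrm E\{\operatorname{cov}(\boldsymbol\theta\mid\mathcal F_n)\}.$$

This is the mean square error matrix of the posterior mean. No estimator based on these data has a smaller one in the positive semidefinite order $\preceq$.

Our benchmark is the deterministic recursion

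$$\Sigma_0=\Sigma,\qquad \Sigma_{k+1}^{-1}=\Sigma_k^{-1}+\operatorname{diag}\Big(\frac1{v_{jk}+s_j^2}\Big),\qquad v_{jk}=(\Sigma_k)_{jj}.\tag{4}$$

It is suggested by equation (15) of Xiong and Xu (2018). For medians of probit curves, their equation can be rearranged to add $\Omega^{-1}$ to $\Sigma_k^{-1}$, where

$$\Omega=\operatorname{diag}(s_j^2)+V^{1/2}(\arcsin\Gamma-\Gamma)V^{1/2}.$$

Here $V=\operatorname{diag}(v_{jk}+s_j^2)$, $\Gamma$ is the correlation matrix of $\Sigma_k+\operatorname{diag}(s_j^2)$, and the arcsine acts entrywise. Up to constants, (4) deletes the off-diagonal entries of $\Omega$.

Those entries arise because strongly correlated experiments, all run at their medians, tend to give the same response. Independent jitter removes this redundancy. Let $\mu_{jn}$ and $w_{jn}^2$ be the mean and variance of $T_{jn}$ given $\mathcal F_{n-1}$. The *jittered design* is

$$x_{jn}=\mu_{jn}+w_{jn}U_{jn},\tag{5}$$

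where the $U_{jn}$ are independent standard Cauchy variables. Denote its error matrix by $R_n^*$.

**Theorem 2.1:** *For every $k\ge0$, $R^*_{7k}\preceq\Sigma_k$.*

The next theorem shows that no design can run far ahead of (4).

**Theorem 2.2:** *There is a universal constant $C$ such that the following hold for every design, every $n\ge1$ and every $r>0$.*

(a) *If $N\ge C(\kappa n+\log p+r)$, then*
$$R_n\succeq(1-e^{-r})\,\Sigma_N .$$

(b) *If $N\ge C\{\kappa n+\log\log(16p)+r\}$, then $v_{jN}<\max(R_{jj,n},s_j^2)$ for all but at most $pe^{-r}$ indices $j$.*

(c) *If all $s_j>0$ and $N\ge2\kappa n+1+3\max_j\log^+(\sigma_{jj}/s_j^2)$, then $R_n\succeq\Sigma_N$.*

Part (c) is essentially the van Trees bound. The conditions in (a) and (b) involve neither $\Sigma$ nor the $s_j$. Part (b) says that, for most quantiles, a delay of order $\log\log p$ suffices for the recursion to match the design or reach the noise level.

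Theorem 2.1 and part (a) give, for every competing design,

$$R^*_{7N}\preceq(1-e^{-r})^{-1}R_n,\qquad N=\lceil C(\kappa n+\log p+r)\rceil.\tag{6}$$

The competitor may be tailored to $n$ and to one contrast of the quantiles, whereas (5) uses neither. For $n\ge\log p$ and fixed $\kappa$ and $r$, the cost is a constant factor in the number of runs.

The additive terms in Theorem 2.2 are necessary.

**Theorem 2.3:** *Let all $s_j=0$.*

(a) *For every $p=2q+1\ge3$, there are a prior and a design with $R_{11,1}\le7q^{-1/2}$, although $v_{1k}\ge3^{-k}$ for all $k$.*

(b) *There is a universal $c>0$ such that, for arbitrarily large $p$, some prior and design satisfy $R_{jj,1}<v_{jN}$ for more than half of the indices $j$ and all $N\le c\log\log p$.*

By (a), neither $\log p$ in Theorem 2.2(a) nor $r$ in Theorem 2.2(b) can be replaced by a term of smaller order. By (b), the same holds for $\log\log p$. The examples work like a vernier scale: two almost equal quantiles are tested at the same level, and the rare disagreements reveal their small difference.

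The additive terms disappear when the prior treats the coordinates alike. Let

$$\nu(\delta)=p^{-1}\operatorname{tr}(\Sigma^{-1}+\delta I)^{-1}.$$

Call $\Sigma$ *$\rho$-balanced* if, for all $\delta\ge0$, every diagonal entry of $(\Sigma^{-1}+\delta I)^{-1}$ lies between $\nu(\delta)/\rho$ and $\rho\nu(\delta)$. Exchangeable priors, and stationary priors on a finite cycle or torus, have $\rho=1$. Define

$$\delta_0=0,\qquad\delta_{k+1}=\delta_k+1/\nu(\delta_k).\tag{7}$$

For $0<\varepsilon<\nu(0)$, let $k(\varepsilon)$ be the first $k$ with $\nu(\delta_k)\le\varepsilon$, and let $\delta(\varepsilon)$ solve $\nu(\delta)=\varepsilon$. Let $N(\varepsilon)$ be the smallest $n$ for which some design has $p^{-1}\operatorname{tr}R_n\le\varepsilon$.

**Theorem 2.4:** *Suppose that $\Sigma$ is $\rho$-balanced and all $s_j=s$. With $K_\rho=17+\lceil6\log_2\rho\rceil$,*

$$\max\Big\{\frac{k(\varepsilon)}{2K_\rho},\ \frac{s^2\delta(\varepsilon)}{\kappa}\Big\}\le N(\varepsilon)\le7\{(1+\rho)k(\varepsilon)+s^2\delta(\varepsilon)\}.$$

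*The jittered design achieves the upper bound.*

Thus the optimal number of runs has the order of a search cost $k(\varepsilon)$ plus an averaging cost $s^2\delta(\varepsilon)$. Both depend on $\Sigma$ only through its eigenvalues.

Two limitations should be noted. First, design (5) requires posterior means and variances, and so uses more knowledge of the model than (1). Unknown curves and misspecified priors are not covered. Second, the constants have not been optimised, and the results do not determine the exact efficiency in small experiments.

## 3. Examples

Table 1 applies Theorem 2.4 to two families of priors. In the one-factor family, $\Sigma=\sigma^2\mathbf 1\mathbf 1^\top+\omega^2I$ with $\omega>0$. In the Brownian family, $p$ is large and $\Sigma$ is circulant with ordered eigenvalues of order $p/i^2$, $i=1,\ldots,p$. The last column refers to the best procedure that treats each experiment on its own, and follows from the theorem with $p=1$. The implied constants depend only on $\kappa$ and on the constants in the eigenvalue condition.

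**Table 1.** Order of the number of runs needed for average mean square error $\varepsilon$.

| Prior | Accuracy | Joint estimation | Separate estimation |
|---|---|---|---|
| One-factor | $2\omega^2\le\varepsilon\le\sigma^2/2$ | $1+\dfrac{\log(\sigma^2/\varepsilon)}{\log(1+p)}+\dfrac{s^2}{p\varepsilon}$ | $\log\dfrac{\sigma^2}{\varepsilon}+\dfrac{s^2}{\varepsilon}$ |
| Brownian | $\varepsilon=p^{-1/2}$ | $1+s^2$ | $\log p+p^{1/2}s^2$ |
| Brownian | $\varepsilon=p^{-1}$ | $\log\log p+ps^2$ | $\log p+ps^2$ |

For the first row, put $a(\delta)=\{(\sigma^2+\omega^2/p)^{-1}+p\delta\}^{-1}$. Then $a\le\nu\le a+\varepsilon/2$. While $\nu>\varepsilon$, each step of (7) multiplies $1/a$ by a factor between $1+p/2$ and $1+p$. Also, $\delta(\varepsilon)\asymp1/(p\varepsilon)$.

For the other rows, $\nu(\delta)\asymp(p\delta)^{-1/2}$ when $1/p\le\delta\le2p$. Hence $u_k=p\nu(\delta_k)$ satisfies $u_0\asymp p$ and $u_{k+1}\asymp u_k^{1/2}$ while $u_k>1$. By (A9) below, any remaining constant factor in accuracy costs a bounded number of steps.

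In particular, noiseless parallel comparisons locate a Brownian profile to the scale of its increments in order $\log\log p$ runs, and no design does so in a smaller order. Separate bisections need order $\log p$ runs.

## Appendices

### Appendix 1. Proof of Theorem 2.1

Fix a run $n$ and drop its subscript. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). Hence each likelihood factor, the posterior, and the law of $Z_j=(T_j-\mu_j)/w_j$ given $\mathcal F_{n-1}$ are log-concave.

A centred log-concave variable with variance one has fourth moment at most 9 (Eitan, 2021, Theorem 4). So, given $\mathcal F_{n-1}$, we have $\mathrm E|Z_j|\le1$ and $\mathrm E|Z_j|^3\le3$.

Let $q_j$ be the conditional density of $x_j$. We use inverse density weighting, as in Lewbel (2000):

$$\hat T_j=\mu_j+\frac{1\{x_j<T_j\}-1\{x_j<\mu_j\}}{q_j(x_j)} .$$

This is observable because $1\{x_j<T_j\}=1-y_j$. Given $\mathcal F_{n-1}$, $\boldsymbol\theta$ and the $\xi_j$, the variables $\hat T_j$ are independent with means $T_j$. The conditional mean of $(\hat T_j-\mu_j)^2$ is

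$$\Big|\int_{\mu_j}^{T_j}\frac{dx}{q_j(x)}\Big|=\pi w_j^2\big(|Z_j|+|Z_j|^3/3\big).$$

Therefore $\mathrm E(\hat T_j-T_j)^2\le(2\pi-1)\mathrm Ew_j^2$, and $\mathrm Ew_j^2=R^*_{jj,n-1}+s_j^2$.

Write $\hat T_j-s_j\mathrm E\xi_j=\theta_j+\zeta_j$. Given $\mathcal F_{n-1}$ and $\boldsymbol\theta$, the $\zeta_j$ are independent and centred. Thus

$$\mathrm E\boldsymbol\zeta\boldsymbol\zeta^\top\preceq V:=7\operatorname{diag}(R^*_{jj,n-1}+s_j^2).$$

Put $R=R^*_{n-1}$, $A=R(R+V)^{-1}$ and $\hat{\boldsymbol\theta}=\mathrm E(\boldsymbol\theta\mid\mathcal F_{n-1})$. The estimator $\hat{\boldsymbol\theta}+A(\boldsymbol\theta+\boldsymbol\zeta-\hat{\boldsymbol\theta})$ has error matrix at most

$$(I-A)R(I-A)^\top+AVA^\top=(R^{-1}+V^{-1})^{-1}.$$

The posterior mean does at least as well, so $(R_n^*)^{-1}\succeq(R^*_{n-1})^{-1}+V^{-1}$.

If $R^*_{7k}\preceq\Sigma_k$, each of the next seven runs adds at least $\frac17\operatorname{diag}\{(v_{jk}+s_j^2)^{-1}\}$ to the inverse error matrix. Hence $R^*_{7k+7}\preceq\Sigma_{k+1}$, and the result follows by induction. ∎

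### Appendix 2. Proof of Theorem 2.2

We first dominate the design by a smooth experiment with random Fisher information. Its mean may be infinite, so we use fractional moments, a device familiar from Aizenman and Molchanov (1993). We then compare this information with (4).

**Lemma A1:** *For every design there are random variables $d_{jt}\ge0$, with $d_{j0}=0$, having the following properties. Put*

$$P_t=\Sigma^{-1}+\operatorname{diag}(d_{jt}),\qquad\tau_{jt}^2=(P_t^{-1})_{jj},\qquad S_{jt}=\sum_{i=0}^t\mathrm E\tau_{ji}^{-1/2},\qquad S_{j,-1}=0.$$

*Then*

$$R_t\succeq\mathrm EP_t^{-1},\qquad s_j^2d_{jt}\le\kappa t,\qquad\mathrm Ed_{jt}^{1/4}\le6S_{j,t-1}.\tag{A1}$$

*In particular, $R_{jj,t}\ge S_{jt}^{-4}$.*

*Proof.* Let $u_{jt}=T_{jt}-x_{jt}$ and $G_{jt}=u_{jt}e^{Z_{jt}}$, where the $Z_{jt}$ are new independent standard normal variables. Let $\mathcal G_t$ be generated by the design's randomisation and the $G_{ji}$ with $i\le t$. The sign of $G_{jt}$ determines $y_{jt}$, so $\mathcal F_t\subset\mathcal G_t$. Inductively, the posterior given $\mathcal G_{t-1}$ has a density, so $u_{jt}\ne0$ almost surely.

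(i) *The likelihood.* Given $u_{jt}=u$, the density of $G_{jt}$ at $g\ne0$ is

$$L_g(u)=|g|^{-1}\phi\{\log(g/u)\}\,1\{u/g>0\},$$

where $\phi$ is the standard normal density. As a function of $u$, it is smooth, integrable and bounded, with bounded derivatives. It vanishes to all orders where $u/g\le0$. Elsewhere $(L_g')^2/L_g$ is bounded and

$$-(\log L_g)''(u)=g^{-2}(1+z)e^{2z},\qquad z=\log(g/u).$$

Dropping subscripts, one observation contributes the likelihood factor

$$\Lambda(\theta_j)=\int L_G(\theta_j+s_j\xi-x)f_j(\xi)\,d\xi .$$

Put $h=-(\log\Lambda)''$ on $\{\Lambda>0\}$. The Cauchy–Schwarz inequality gives $(\Lambda')^2/\Lambda\le\int\{(L_G')^2/L_G\}f_j$. Hence

$$h\le G^{-2}\,\mathrm E\{\chi(Z)\mid\theta_j,x,G\},\qquad\chi(z)=(1+z)_+e^{2z}.\tag{A2}$$

If $s_j>0$, we can instead write $\Lambda(\theta_j)=s_j^{-1}\int L_G(u)f_j\{(u+x-\theta_j)/s_j\}\,du$ and differentiate $f_j$. This is permitted because (3) makes $f_j$, $f_j'$ and $f_j''$ bounded. The same argument then gives $h\le\kappa/s_j^2$.

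(ii) *The posterior information.* The posterior density $\pi_t$ given $\mathcal G_t$ is proportional to the prior times these factors. Its derivatives have normal tails, so $\int\nabla^2\pi_t=0$ and

$$J_t:=\int\frac{\nabla\pi_t\nabla\pi_t^\top}{\pi_t}=\Sigma^{-1}+\operatorname{diag}\Big\{\sum_{i\le t}\mathrm E(h_{ji}\mid\mathcal G_t)\Big\}.$$

Given $\boldsymbol\theta$ and $\mathcal G_t$, the law of $Z_{ji}$ depends only on $(\theta_j,x_{ji},G_{ji})$. Thus (A2) gives

$$\mathrm E(h_{ji}\mid\mathcal G_t)\le\eta_{jit}:=G_{ji}^{-2}\,\mathrm E\{\chi(Z_{ji})\mid\mathcal G_t\}.$$

Define $d_{jt}=\min(\kappa t/s_j^2,\sum_{i\le t}\eta_{jit})$, omitting the first entry when $s_j=0$. Then $J_t\preceq P_t$.

Integration by parts and the Cauchy–Schwarz inequality give $\operatorname{cov}(\boldsymbol\theta\mid\mathcal G_t)\succeq J_t^{-1}\succeq P_t^{-1}$. This proves the first two claims in (A1). Jensen's inequality then gives $R_{jj,t}\ge\mathrm E\tau_{jt}^2\ge S_{jt}^{-4}$.

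(iii) *The fractional moment.* Let $\psi$ be the $j$th marginal density of $\pi_t$, and let $\mathbf e_j$ be the $j$th unit vector. The vector $\mathbf a=P_t^{-1}\mathbf e_j/\tau_{jt}^2$ has $j$th entry one, so

$$2\sup\psi\le\int|\psi'|\le\int|\mathbf a^\top\nabla\pi_t|\le(\mathbf a^\top J_t\mathbf a)^{1/2}\le1/\tau_{jt}.$$

Given $\mathcal G_{i-1}$, the density of $u_{ji}$ is therefore at most $1/(2\tau_{j,i-1})$, whatever level the design chooses. It follows that

$$\mathrm E(|G_{ji}|^{-2/3}\mid\mathcal G_{i-1})\le3e^{2/9}\tau_{j,i-1}^{-2/3}.$$

Also, $\mathrm E\{\chi(Z_{ji})\mid\mathcal G_{i-1}\}=e^2\,\mathrm E(3+Z_{ji})_+<23$. By Hölder's inequality and the tower property,

$$\mathrm E(\eta_{jit}^{1/4}\mid\mathcal G_{i-1})\le(3e^{2/9})^{3/4}\,23^{1/4}\,\tau_{j,i-1}^{-1/2}\le6\tau_{j,i-1}^{-1/2}.$$

Since $d_{jt}^{1/4}\le\sum_{i\le t}\eta_{jit}^{1/4}$, the last claim in (A1) follows. All $S_{jt}$ are finite by induction, because $\tau_{jt}^{-2}\le(\Sigma^{-1})_{jj}+d_{jt}$. ∎

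**Lemma A2:** *Let $D=\operatorname{diag}(D_j)$ and $H=\operatorname{diag}(d_j)$ be nonnegative. Let $v_j$ and $\tau_j^2$ be the diagonal entries of $(\Sigma^{-1}+D)^{-1}$ and $(\Sigma^{-1}+H)^{-1}$. Then $\ell_j:=D_jv_j\le1$, and*

$$\sum_j\ell_jv_j^{1/4}\tau_j^{-1/2}\le\sum_j\ell_j+\sum_j(d_jv_j)^{1/4}.$$

*Proof.* Put $Q=\Sigma^{-1}+D$, $M=Q^{-1/2}HQ^{-1/2}$ and $\mathbf b_j=Q^{-1/2}\mathbf e_j/v_j^{1/2}$. The $\mathbf b_j$ are unit vectors, and

$$\sum_j\ell_j\mathbf b_j\mathbf b_j^\top=Q^{-1/2}DQ^{-1/2}\preceq I.$$

In particular, $\ell_j\le1$. Since $\Sigma^{-1}+H\preceq Q+H$, Jensen's inequality gives

$$(v_j/\tau_j^2)^{1/4}\le\{\mathbf b_j^\top(I+M)^{-1}\mathbf b_j\}^{-1/4}\le\mathbf b_j^\top(I+M)^{1/4}\mathbf b_j\le1+\mathbf b_j^\top M^{1/4}\mathbf b_j.$$

Multiplying by $\ell_j$ and summing gives the bound $\sum_j\ell_j+\operatorname{tr}M^{1/4}$. The matrix $H^{1/2}Q^{-1}H^{1/2}$ has the same eigenvalues as $M$, and its diagonal entries are $d_jv_j$. By concavity, $\operatorname{tr}M^{1/4}\le\sum_j(d_jv_j)^{1/4}$. ∎

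We next record some properties of (4). Write $\Sigma_k^{-1}=\Sigma^{-1}+\operatorname{diag}(D_{jk})$ and $\ell_{jk}=D_{jk}v_{jk}$. Let $k_j=\inf\{k:v_{jk}<s_j^2\}$, which may be infinite. The $v_{jk}$ decrease in $k$, and

$$v_{jk}\ge v_{j,k-1}/(1+p)\qquad(k\ge1),\tag{A3}$$

$$v_{jk}\le\tfrac23v_{j,k-1},\qquad D_{jk}\ge1/(2v_{j,k-1})\qquad(1\le k\le k_j),\tag{A4}$$

$$D_{jk}\ge(k-k_j)/(2s_j^2)\qquad(k\ge k_j).\tag{A5}$$

For (A3), the matrix $\Sigma_k^{1/2}\operatorname{diag}(1/v_{jk})\Sigma_k^{1/2}$ has trace $p$, so $\Sigma_{k+1}^{-1}\preceq(1+p)\Sigma_k^{-1}$. For the first bound in (A4), keeping only the $j$th increment in (4) gives $1/v_{jk}\ge1/v_{j,k-1}+1/(v_{j,k-1}+s_j^2)$. The other bounds follow directly from the increments.

Lemma A2 is weak for coordinates with small $\ell_{jk}$, and no single $k$ need suit all coordinates. We therefore average over $k$, and let each coordinate select its own step through a penalised maximum. The selection resembles sup-convolution (Crandall et al., 1992).

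Put $\gamma=9/8$ and $c_0=\sum_{i\ge-12}\exp(-\gamma^i)<\infty$. Let $m_0$ be the least positive integer with $\gamma^{m_0-1}>2\log(1+p)$. For integers $m\ge0$, define

$$W_j(m)=\max_{0\le k\le\min(m,k_j)}\exp(-\gamma^{m-k})\,v_{jk}^{1/4}$$

if $k_j\ge1$, and $W_j(m)=0$ if $k_j=0$.

**Lemma A3:** *For all $m\ge0$, $W_j(m+1)\le e^{-1/10}W_j(m)$. For $m\ge m_0$, the weights $\lambda_k=\exp(-2\gamma^{m-k})$, $0\le k\le m+12$, satisfy*

$$\sum_k\lambda_k\le c_0,\qquad\sum_{k<k_j}\lambda_kv_{jk}^{1/4}\le ec_0W_j(m),\qquad\sum_k\lambda_k\ell_{jk}v_{jk}^{1/4}\ge\tfrac12W_j(m+12).$$

*Proof.* The bound on $\sum_k\lambda_k$ is immediate. For the other claims we may assume $k_j\ge1$.

By (A4), term $k\ge1$ of $W_j(m+1)$ is at most $(2/3)^{1/4}<e^{-1/10}$ times term $k-1$ of $W_j(m)$. Term 0 is at most $e^{-1/8}$ times term 0 of $W_j(m)$. This proves the decay.

If $k<k_j$ and $k\le m$, then $\lambda_kv_{jk}^{1/4}\le\exp(-\gamma^{m-k})W_j(m)$. If $m<k<k_j$, then $v_{jk}^{1/4}\le v_{jm}^{1/4}\le eW_j(m)$. Summing gives the middle inequality.

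Finally, let $k$ attain $W_j(m+12)$. By (A3) and the choice of $m_0$, term 1 exceeds term 0, so $k\ge1$. Put $\beta=\gamma^{m+12-k}$. Comparing terms $k$ and $k-1$ gives

$$v_{jk}/v_{j,k-1}\ge e^{-4(\gamma-1)\beta}=e^{-\beta/2}.$$

Hence $\ell_{jk}\ge e^{-\beta/2}/2$ by (A4). Since $\gamma^{12}>4$, also $\lambda_k\ge e^{-\beta/2}$. This single $k$ contributes at least $e^{-\beta}v_{jk}^{1/4}/2=W_j(m+12)/2$. ∎

*Proof of the theorem.* Put $B=p(\kappa n)^{1/4}$, and fix $0\le t\le n$ and $m\ge m_0$. Apply Lemma A2 with $D_j=D_{jk}$ and $d_j=d_{jt}$. Multiply by $\lambda_k$, sum over $k$ and take expectations. For $k\ge k_j$, use $d_{jt}v_{jk}\le d_{jt}s_j^2\le\kappa n$. For $k<k_j$, use the moment bound in (A1). Lemma A3 gives

$$\tfrac12\sum_jW_j(m+12)\,\mathrm E\tau_{jt}^{-1/2}\le2c_0B+6ec_0\sum_jW_j(m)S_{j,t-1}.$$

With $C_1=12ec_0+1$, it follows that

$$\sum_jW_j(m+12)S_{jt}\le C_1\Big\{B+\sum_jW_j(m)S_{j,t-1}\Big\}.$$

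Choose a universal integer $K\ge12$ with $C_1e^{-(K-12)/10}\le1/2$. Then

$$\Psi_t:=\sum_jW_j\{m_0+K(t+1)\}S_{jt}$$

satisfies $\Psi_{-1}=0$ and $\Psi_t\le(B+\Psi_{t-1})/2$. Hence $\Psi_n\le B$.

For an integer $b\ge0$, set $m=m_0+K(n+1)+b$ and $\mathcal A=\{j:v_{jm}\ge s_j^2\}$. For $j\in\mathcal A$ we have $k_j>m$, so $v_{jm}^{1/4}\le eW_j(m)$. Therefore

$$\sum_{j\in\mathcal A}v_{jm}^{1/4}S_{jn}\le Be^{1-b/10}.\tag{A6}$$

(a) Take $b=\lceil10\{r+\log(20B)\}\rceil$. By Markov's inequality, (A1) and (A6),

$$\mathrm P(2v_{jm}d_{jn}>1\text{ for some }j\in\mathcal A)\le6\cdot2^{1/4}Be^{1-b/10}\le e^{-r}.$$

Let $N\ge m+2\kappa n$. Outside this event, (A4) gives $d_{jn}\le D_{j,m+1}\le D_{jN}$ for $j\in\mathcal A$. For $j\notin\mathcal A$, (A5) gives $d_{jn}\le\kappa n/s_j^2\le D_{jN}$. So $P_n^{-1}\succeq\Sigma_N$ with probability at least $1-e^{-r}$, and (A1) yields $R_n\succeq(1-e^{-r})\Sigma_N$. Finally, $m+2\kappa n\le C(\kappa n+\log p+r)$ for a universal $C$.

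(b) Take $b=\lceil10\{r+1+\frac14\log(\kappa n)\}\rceil$, so that the right side of (A6) is at most $pe^{-r}$. Let $N\ge m$. Any $j$ with $v_{jN}\ge\max(R_{jj,n},s_j^2)$ belongs to $\mathcal A$. It contributes at least one to (A6), because $S_{jn}\ge R_{jj,n}^{-1/4}$. There are thus at most $pe^{-r}$ such indices. Here $m\le C\{\kappa n+\log\log(16p)+r\}$.

(c) By (A4), $k_j\le1+3\log^+(\sigma_{jj}/s_j^2)$. Then (A5) gives $D_{jN}\ge\kappa n/s_j^2\ge d_{jn}$, and (A1) applies. ∎

### Appendix 3. Proof of Theorem 2.3

Let $g,z_1,z_1',\ldots,z_q,z_q'$ be independent standard normal variables. A *vernier of size $q$ for $g$* consists of the $2q$ quantiles

$$z_i,\qquad z_i+q^{-1/2}(g+z_i'),\qquad i=1,\ldots,q.$$

Test all of them at level zero, and let $\Delta_i$ be the first response in pair $i$ minus the second. With $h=(q+1)^{-1/2}$ and $\Phi$ the standard normal distribution function,

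$$\mathrm E(\Delta_i\mid g)=\Phi(hg)-\tfrac12,\qquad\mathrm E\Delta_i^2=\pi^{-1}\arctan\sqrt{2/q}.$$

The $\Delta_i$ are independent given $g$. The estimator $\hat g=\sqrt{2\pi}\sum_i\Delta_i/(qh)$ has mean zero. Its conditional bias is at most $h^2|g|^3/6$ in absolute value. Hence

$$\mathrm E(\hat g-g)^2\le\frac{2\sqrt2\,(q+1)}{q^{3/2}}+\frac{5}{12q^2}\le7q^{-1/2}.\tag{A7}$$

We also need a lower bound for (4). Suppose that $\boldsymbol\theta=A\mathbf g$ with $\mathbf g$ standard normal. Then $\Sigma_k$ is the posterior covariance after independent normal observations of the $\theta_i$ with precisions $D_{ik}$. Conditioning further on every component of $\mathbf g$ except the $l$th gives

$$v_{jk}\ge\frac{A_{jl}^2}{1+\sum_iD_{ik}A_{il}^2}.\tag{A8}$$

(a) Take $\theta_1=g$ together with a vernier of size $q$. The covariance is nonsingular, and (A7) bounds $R_{11,1}$. Every quantile has coefficient one in a column of $A$ whose squared norm is two, namely the column of $g$ or of some $z_i$. With $D_k^*=\max_jD_{jk}$, (A8) gives $1/v_{jk}\le1+2D_k^*$. Thus $1+2D^*_{k+1}\le3(1+2D_k^*)$, and $v_{1k}\ge3^{-k}$.

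(b) Let $a_i=2^{4^i}$, so that $a_{i+1}=a_i^4$. Fix $L\ge4$ and put $m=a_L^3$. With independent standard normal variables $g_{i,b}$, define the main quantiles

$$\theta_j=g_{0,j}+\sum_{i=1}^La_i^{1/2}g_{i,\lceil j/a_i^3\rceil},\qquad j=1,\ldots,m.$$

For $i\ge1$, give each $g_{i,b}$ that occurs here its own vernier of size $a_i^{5/2}$. This adds $2m\sum_{i=1}^La_i^{-1/2}<m$ quantiles. So $p<2m$, and the covariance is nonsingular.

The errors of different verniers are independent and centred. After one run, (A7) therefore gives

$$R_{jj,1}\le1+7\sum_{i\ge1}a_i^{-1/4}<5,\qquad j\le m.$$

As in (a), every vernier quantile has $1+2D_{jk}\le3^k$. Let $B_k=\max_{j\le m}D_{jk}$. Applying (A8) to a column at level $i$ gives

$$1/v_{jk}\le(3^k+B_ka_i^4)/a_i,\qquad j\le m,\quad1\le i\le L.$$

Suppose that $k<L$ and $B_k\le4^k/a_{L-k}^4$, as holds for $k=0$. Taking $i=L-k$ gives $1/v_{jk}\le2\cdot4^k/a_{L-k}$. Then $B_{k+1}\le4^{k+1}/a_{L-k}=4^{k+1}/a_{L-k-1}^4$, so the induction continues.

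At $k=\lfloor L/2\rfloor$, we obtain $v_{jk}\ge a_k/(2\cdot4^k)>5$ for all $j\le m$. Since $L\asymp\log\log p$ and $v_{jk}$ decreases in $k$, the claim follows. ∎

### Appendix 4. Proof of Theorem 2.4

Write $\nu_k=\nu(\delta_k)$. The function $\delta\nu(\delta)$ is increasing and at most one. By (7), $\delta_{k+1}\ge\max(2\delta_k,1/\nu_k)$. In particular, $\nu_{k+1}/\nu_k\le\delta_{k+1}\nu_{k+1}$. These facts give

$$\nu_{k+1+i}\le2^{-i}\nu_k\quad(i\ge0),\qquad\nu_{k+4}/\nu_k\le(\delta_{k+4}\nu_{k+4})^4.\tag{A9}$$

(i) *Lower bound.* Fix a design and put $\bar S_t=p^{-1}\sum_jS_{jt}$. Apply Lemma A2 with $D=\delta I$, $\delta>0$. By balance and (A1),

$$\delta\{\nu(\delta)/\rho\}^{5/4}(\bar S_t-\bar S_{t-1})\le\delta\nu(\delta)+6\{\rho\nu(\delta)\}^{1/4}\bar S_{t-1}.$$

Consequently,

$$\bar S_t\le\rho^{3/2}\Big\{\nu(\delta)^{-1/4}+\frac{7\bar S_{t-1}}{\delta\nu(\delta)}\Big\}.$$

If $\bar S_{t-1}\le\nu_k^{-1/4}$, take $\delta=\delta_{k+4}$. The two inequalities in (A9) give

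$$\bar S_t\le8\rho^{3/2}\nu_{k+4}^{-1/4}\le\nu_{k+K_\rho}^{-1/4}.$$

Starting from $\bar S_{-1}=0$ and using Jensen's inequality, we obtain

$$p^{-1}\operatorname{tr}R_n\ge p^{-1}\sum_jS_{jn}^{-4}\ge\bar S_n^{-4}\ge\nu_{K_\rho(n+1)}.$$

If the left side is at most $\varepsilon$, then $n\ge1$ and $k(\varepsilon)\le2K_\rho n$. For $s>0$, (A1) also gives $p^{-1}\operatorname{tr}R_n\ge\nu(\kappa n/s^2)$, so $\kappa n\ge s^2\delta(\varepsilon)$.

(ii) *Upper bound.* Let $k<k(\varepsilon)$. Once all accumulated precisions $D_j$ in (4) are at least $\delta_k$, every further step raises each by at least $1/(\rho\nu_k+s^2)$. Put

$$\Delta_k=\min\{\delta_{k+1},\delta(\varepsilon)\}-\delta_k\le1/\nu_k.$$

All $D_j$ then reach $\delta_k+\Delta_k$ within $1+\rho+s^2\Delta_k$ steps. Summing over $k$, they reach $\delta(\varepsilon)$ within $(1+\rho)k(\varepsilon)+s^2\delta(\varepsilon)$ steps. At that point the average diagonal entry of the benchmark is at most $\varepsilon$, and Theorem 2.1 completes the proof. ∎
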